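\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{\bfseries Universal It\^o Signatures: Model-Free Hedging Beyond Constant Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
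\maketitle

\begin{abstract}
Guo, Wang and Zhang showed that linear functionals of the discrete It\^o signature of prices and time are self-financing portfolios. They stated an $\eps$-hedging theorem for constant volatility and asked whether it extends to other markets. We prove that these functionals are universal in probability for every continuous semimartingale, without adding the quadratic variation to the path and without transforming prices. This follows from a deterministic theorem, based on Runge approximation for the heat equation. As a consequence, an It\^o-signature portfolio that is liquidated if it breaches a position limit comes arbitrarily close to the best possible $L^p$ hedging error, and the limit is breached with arbitrarily small probability. In nondegenerate diffusion markets this error is zero for every $L^p$ payoff. The limit can be dropped for polynomial covariance structures with exponential moments. It cannot be dropped in general: after an arbitrarily small smooth perturbation of planar Brownian motion, no call option on the first asset is an $L^2$ limit of It\^o-signature portfolios, although the market is complete.
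\end{abstract}

\noindent\textbf{Keywords:} It\^o signature, Universal approximation, Dynamic hedging, Runge approximation, Chaos expansion.

\smallskip
\noindent\textbf{JEL Classification:} G11; G13; C65

\tableofcontents

\section{Introduction}

\paragraph{Hedging with Linear Features.}
A hedge is easy to estimate and to inspect when it is a linear combination of fixed trading strategies. Such a family of strategies is useful only if it can reproduce the payoffs of interest. When the price model is unknown, one family has to do so under all plausible models.

\paragraph{It\^o-Signature Portfolios.}
\citet{GWZ} propose the coordinates of the discrete It\^o signature of the time-augmented price path for this purpose. Each coordinate is either cash or the gain of a self-financing strategy. Their main result, Theorem~5, states that linear combinations of these coordinates approximate a payoff in $L^2$ under three hypotheses: the diffusion matrix is constant, the payoff is continuous, and the path lies almost surely in a compact set. For state-dependent volatility they use the signature of a transformed process, which need not be traded. They leave open the extension beyond constant volatility with the signature of the traded prices themselves.

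\paragraph{The Quadratic Variation Gap.}
The product of two It\^o-signature coordinates contains integrals against the quadratic variation. Under constant volatility these are time integrals, so the span of the coordinates is an algebra and the Stone--Weierstrass theorem applies. Under general volatility the span is not an algebra. Existing results restore the algebra by adding features, either products of coordinates or the quadratic variation itself. The added features are in general no longer trading gains.

\paragraph{Our Work.}
We show that no features need to be added. The It\^o signature generates the stochastic exponentials $e^{\lambda y-\lambda^2v/2}$, where $y$ is a weighted sum of price increments and $v$ is its realized variance. These functions solve the backward heat equation. Once a thin set of values of $v$ is removed, Runge's theorem for that equation lets us cancel the dependence on $v$. The thin set can be moved, so under any given model it can be made to have small probability. We then study when the losses on this exceptional event can be controlled.

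\paragraph{Main Results.}
\begin{enumerate}
\item We prove a pathwise approximation theorem for the discrete It\^o signature. On a compact set of paths with bounded realized variance, a continuous non-anticipative functional is approximated by finitely many linear functionals, almost all of which are accurate on any given path (Theorem~\ref{thm:path}). Hence the It\^o signature of every continuous semimartingale is universal in probability (Theorem~\ref{thm:prob}).
\item We extend the $\eps$-hedging theorem to continuous semimartingales with $p$-th moments and to all $L^p$ payoffs. The hedge is an It\^o-signature portfolio with a position limit that is reached with probability less than $\eps$ (Theorem~\ref{thm:hedge} and Corollary~\ref{cor:complete}).
\item We show that no position limit is needed when the instantaneous covariance is a polynomial of degree at most two and prices have an exponential moment (Theorem~\ref{thm:poly}).
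\item We show that without a position limit the $L^2$ theorem is false in a smooth, uniformly elliptic, complete market with two assets (Theorem~\ref{thm:counter}).
\end{enumerate}
Thus the question of \citet{GWZ} has a positive answer in probability, and in $L^p$ with a position limit. Its literal $L^2$ form has a negative answer.

\paragraph{Related Literature.}
The closest results concern non-geometric rough paths. \citet[Theorem~3.3]{BHS} approximate continuous functionals by polynomials in the signature coordinates. \citet[Corollary~4.5]{CKP} use linear functionals of the It\^o signature of a semimartingale extended by time and quadratic variation. In discrete time, the iterated-sums signature of \citet{DET} likewise includes products of simultaneous increments. We use only linear functionals of the signature of prices and time.

For geometric signatures, $L^p$ density is proved by \citet{CFL} when the expected signature has infinite radius of convergence, and by \citet{CP} for piecewise linear paths. \citet{HSS} obtain $L^2$ rates for Stratonovich signatures of diffusions. \citet{LNP} hedge with positions that are linear in a geometric signature. For iterated It\^o integrals, $L^2$ density is classical for Brownian motion \citep{Ito}, and \citet{DTE} prove it for a class of martingale families with deterministic predictable brackets. The brackets in this paper are random.

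Several of our tools are borrowed. The Runge theorem for the heat equation is due to \citet{Jones}, and we give a short proof of the case we need. Shifted families of gaps go back to \citet{Kol}. Approximating calendar time by a fast random clock is a familiar device \citep{Carr}. Theorem~\ref{thm:poly} uses the invariance of polynomial spaces that defines polynomial processes \citep{CKT}. The proof of Theorem~\ref{thm:counter} adapts the splitting into low and high frequencies of \citet{LR}.

\paragraph{Outline.}
Section~\ref{sec:frame} defines the portfolios. Section~\ref{sec:theory} states the results for general semimartingales, and Section~\ref{sec:nolimit} treats hedging without a position limit. Section~\ref{sec:concl} lists open problems. Appendix~\ref{app:comp} compares the results with earlier ones, and Appendix~\ref{app:proofs} contains the proofs.

\section{It\^o-Signature Hedging Framework}\label{sec:frame}

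\subsection{Definition of the It\^o Signature}

Fix $T>0$. For a path $x:[0,T]\to\R^d$ put $\tilde x_t=(x_t,t)$. For a deterministic partition $\pi=\{0=t_0<\dots<t_n=T\}$ with mesh $\|\pi\|$, write $\Delta_jx=x_{t_{j+1}}-x_{t_j}$ and $\Delta_jt=t_{j+1}-t_j$. The realized variance is $Q^\pi(x)=\sum_{j<n}|\Delta_jx|^2$. Let $C_0$ be the space of continuous paths starting at $0$, with the uniform norm.

\begin{definition}[Discrete and continuous It\^o signatures]
For a word $\Gamma=(i_1,\dots,i_m)$ in the letters $1,\dots,d+1$ and $0\le k\le n$, set
\[
S^{\Gamma,\pi}_k(x)=\sum_{0\le j_1<\dots<j_m<k}\Delta_{j_1}\tilde x^{i_1}\cdots\Delta_{j_m}\tilde x^{i_m},
\qquad S_k^{\emptyset,\pi}(x)=1.
\]
For a continuous semimartingale $X$, set $S^\emptyset_t(X)=1$ and $S^{(\Gamma,i)}_t(X)=\int_0^tS^\Gamma_s(X)\,d\tilde X^i_s$. A \emph{coefficient vector} is a finitely supported real family $\beta=(\beta_\Gamma)$, and $\langle\beta,S\rangle=\sum_\Gamma\beta_\Gamma S^\Gamma$.
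\end{definition}

\subsection{Signature Portfolios and Position Limits}

We call $H^\pi(\beta)=\langle\beta,S^\pi_n(X)\rangle$ a \emph{signature portfolio}. By \citet[Theorem~1]{GWZ}, it is the terminal wealth of a self-financing strategy that trades $X$ and cash at the dates of $\pi$.

\begin{definition}[Signature portfolio with a position limit]
Let $c\in\R$, $L>0$, and let $\boldsymbol\beta=(\beta^1,\dots,\beta^d)$ be coefficient vectors. Put $\theta^i_k=\langle\beta^i,S^\pi_k(X)\rangle$. Let $\rho$ be the first $k<n$ with $|\theta_k|>L$, and $\rho=n$ if there is none. Define
\[
\mathcal W^\pi(c,\boldsymbol\beta,L)=c+\sum_{k<\rho}\theta_k\cdot\Delta_kX .
\]
\end{definition}

This strategy holds $\theta_k$ until the limit is breached and only cash afterwards. On $\{\rho=n\}$ its wealth equals the signature portfolio $c+\sum_{i\le d}\sum_\Gamma\beta^i_\Gamma S_n^{(\Gamma,i),\pi}(X)$.

The next example shows both the obstacle and the way around it.

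\begin{example}[The payoff $x_T^2$]
Let $d=1$, $x\in C_0$, $y=x_T$ and $v=Q^\pi(x)$. Then $2S_n^{(1,1),\pi}=y^2-v$, so the payoff $y^2$ differs from a signature portfolio by $v$. The product $\prod_j(1+\lambda\Delta_jx)$ is also a signature portfolio. On fine grids with $v$ bounded, it is close to $e^{\lambda y-\lambda^2v/2}$. Combinations of these exponentials solve $\partial_vu+\frac12\partial_y^2u=0$, and $u=v$ does not. However, a step function of $v$ solves the equation away from its jumps. Runge's theorem approximates it there by global solutions.
\end{example}

\section{Theoretical Analysis of Hedging Error under General Volatility}\label{sec:theory}

\subsection{Asset Dynamics}

\begin{assumption}[\textbf{Continuous prices}]\label{ass:semi}
$X=X_0+M+A$ is a continuous $\R^d$-valued semimartingale with deterministic $X_0$, local martingale part $M$ and finite variation part $A$.
\end{assumption}

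Let $(\F^X_t)$ be the completed filtration generated by $X$. The volatility may be stochastic, rough or degenerate, and the market may be incomplete. For $L^p$ statements, $1\le p<\infty$, we add a moment condition.

\begin{assumption}[\textbf{Integrability}]\label{ass:int}
$\Xi:=(\tr[M]_T)^{1/2}+\int_0^T|dA_t|$ belongs to $L^p$.
\end{assumption}

\subsection{Universal Approximation without Quadratic Variation}

A functional $f(t,x)$ is \emph{non-anticipative} if it depends on $x$ only through $x|_{[0,t]}$. The first theorem involves no probability measure.

\begin{theorem}[Pathwise universal approximation]\label{thm:path}
Let $\K\subset C_0$ be compact, let $f:[0,T]\times\K\to\R$ be continuous and non-anticipative, and let $R,\eps>0$. There exist $\delta>0$, $N\ge1$ and coefficient vectors $\beta_1,\dots,\beta_N$ with the following property. For every partition with $\|\pi\|\le\delta$ and every $x\in\K$ with $Q^\pi(x)\le R$,
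\[
\#\Big\{\nu\le N:\ \max_{0\le k\le n}\big|f(t_k,x)-\langle\beta_\nu,S^\pi_k(x)\rangle\big|>\eps\Big\}\le\eps N .
\]
\end{theorem}

A continuous payoff $F$ on $C_0$ is covered by $f(t,x)=F(x_{\cdot\wedge t})$. A hedger who picks one of the $N$ portfolios at random is then accurate with probability at least $1-\eps$, whichever of these paths occurs. For $\eps<1/2$, the median of the $N$ functionals approximates $f$ uniformly. Under a fixed model a single functional suffices.

\begin{theorem}[Universal approximation in probability]\label{thm:prob}
Suppose Assumption~\ref{ass:semi} holds, and let $\eps>0$.
\begin{enumerate}
\item[(i)] For every continuous $(\F^X_t)$-adapted real process $U$ there exist $\beta$ and $\delta>0$ such that, whenever $\|\pi\|\le\delta$,
\[
\Pp\Big(\sup_{t\le T}|U_t-\langle\beta,S_t(X)\rangle|>\eps\Big)<\eps,
\qquad
\Pp\Big(\max_{k\le n}|U_{t_k}-\langle\beta,S^\pi_k(X)\rangle|>\eps\Big)<\eps .
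\]
\item[(ii)] For every $\F^X_T$-measurable real payoff $F$ there exist $\beta$ and $\delta>0$ such that $\Pp(|F-H^\pi(\beta)|>\eps)<\eps$ whenever $\|\pi\|\le\delta$.
\end{enumerate}
\end{theorem}

By part (ii), the Value-at-Risk of the absolute hedging error, at any fixed level, can be made arbitrarily small in every continuous semimartingale market. \citet[Corollary~3]{GWZ} state this for constant volatility. The theorem does not bound the loss on the exceptional event, so it says nothing about the price of $F$.

\begin{remark}[The exceptional indices are necessary]
One cannot in general take $N=1$ in Theorem~\ref{thm:path}. Let $d=1$, $f(t,x)=x_t^2$, $R=T+1$, and let $\K$ be the unit ball of the $\frac14$-H\"older seminorm in $C_0$. Let $M$ be Brownian motion stopped when its running seminorm reaches $1$. If one $\beta$ had error at most $\eps$, Lemma~\ref{lem:disc} would give $|M_T^2-\langle\beta,S_T(M)\rangle|\le\eps$ a.s.\ and $|\langle\beta,S_T(0)\rangle|\le\eps$. Coordinates containing a price letter have mean zero, so $\E\langle\beta,S_T(M)\rangle=\langle\beta,S_T(0)\rangle$. Hence $\E M_T^2\le2\eps$, which is false for small $\eps$.
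\end{remark}

\begin{remark}[Continuity cannot be dropped]
Let $X_t=\xi\one_{\{t\ge T/2\}}$ with $\xi$ uniform on $\{1,2,3\}$. Every signature portfolio is affine in $\xi$, so Theorem~\ref{thm:prob}(ii) fails for $F=\xi^2$.
\end{remark}

\subsection{\texorpdfstring{$\eps$}{Epsilon}-Hedging with a Position Limit}

Let $\mathcal G^p$ be the $L^p$ closure of the terminal wealths $c+\sum_j\xi_j\cdot(X_{s_{j+1}}-X_{s_j})$. Here $c\in\R$, $(s_j)$ is any partition, and $\xi_j$ is bounded and $\F^X_{s_j}$-measurable. The number
\[
e_p(F)=\inf_{G\in\mathcal G^p}\|F-G\|_p
\]
is the best error achievable with bounded positions that are arbitrary functions of past prices.

\begin{theorem}[Approximate hedging in continuous semimartingale markets]\label{thm:hedge}
Suppose Assumptions~\ref{ass:semi}--\ref{ass:int} hold. For every $F\in L^p$ and $\eps>0$ there exist $c$, $\boldsymbol\beta$, $L$ and $\delta>0$ such that, for every partition with $\|\pi\|\le\delta$,
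\[
\|F-\mathcal W^\pi(c,\boldsymbol\beta,L)\|_p<e_p(F)+\eps
\qquad\text{and}\qquad
\Pp(\rho<n)<\eps .
\]
\end{theorem}

The term $e_p(F)$ cannot be lowered, because $\mathcal W^\pi(c,\boldsymbol\beta,L)\in\mathcal G^p$. It vanishes for nondegenerate diffusions.

\begin{corollary}[$\eps$-hedging under state-dependent volatility]\label{cor:complete}
Let $dX_t=\mu(X_t,t)\,dt+\sigma(X_t,t)\,dB_t$, where $B$ is a $d$-dimensional Brownian motion and $X_0$ is deterministic. Let $\mu,\sigma$ be measurable, and Lipschitz and of linear growth in $x$, uniformly in $t$. Suppose that, almost surely, $\sigma(X_t,t)$ is invertible for a.e.\ $t$ and $\int_0^T|\sigma^{-1}\mu|^2(X_t,t)\,dt<\infty$. Then Theorem~\ref{thm:hedge} holds with $e_p(F)=0$ for all $p\in[1,\infty)$ and all $F\in L^p(\F_T^X)$.
\end{corollary}

This covers multi-asset geometric Brownian motion and all uniformly elliptic Lipschitz local volatility models. The gradient symmetry and positivity conditions of \citet[Assumptions~4--5]{GWZ} are not required, and the signature is that of the traded prices. The case $p=1$ also controls Lipschitz penalties and Conditional Value-at-Risk, since $\operatorname{CVaR}_\alpha(|Z|)\le\|Z\|_1/(1-\alpha)$.

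\section{Mean-Square Hedging without Position Limits}\label{sec:nolimit}

We now consider exactly the portfolios $H^\pi(\beta)$ of \citet{GWZ}.

\subsection{Polynomial Covariance}

\begin{assumption}[\textbf{Quadratic covariance and exponential moments}]\label{ass:poly}
We have $dA_t=b_t\,dt$ with $\sup_t\E|b_t|^q<\infty$ for all $q\ge1$, and $d[M]_t=\Sigma(X_t,t)\,dt$. The entries of $\Sigma(\cdot,t)$ are polynomials of degree at most two, with coefficients continuous in $t$. Moreover, $\E\exp(c\sup_t|X_t|)<\infty$ for some $c>0$.
\end{assumption}

\begin{theorem}[Approximate hedging under polynomial covariance]\label{thm:poly}
Suppose Assumptions~\ref{ass:semi} and~\ref{ass:poly} hold. For every $p\in[1,\infty)$, $F\in L^p(\F_T^X)$ and $\eps>0$, there exist $\beta$ and $\delta>0$ such that $\|F-H^\pi(\beta)\|_p<\eps$ whenever $\|\pi\|\le\delta$.
\end{theorem}

\begin{remark}[Examples]
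The moment conditions hold if $|b_t|+\|\Sigma(X_t,t)\|\le K(1+|X_t|)$. Indeed, It\^o's formula shows that $\exp(e^{-Ct}\sqrt{1+|X_t|^2})$ is then a supermartingale for large $C$, so $\sup_t|X_t|$ has an exponential tail. Theorem~\ref{thm:poly} therefore covers Cox--Ingersoll--Ross, Wishart and Jacobi covariances, with arbitrary drifts of linear growth.

It also covers constant diffusion, and so contains \citet[Theorem~5]{GWZ} without the continuity and compactness hypotheses. Removing compactness matters even there. For $dX=b(X,t)\,dt+dB$ with $b$ of linear growth, no compact set of paths has probability one, since otherwise $B_T$ would be bounded.
\end{remark}

\subsection{Instability of the Constant-Diffusion Benchmark}

\begin{theorem}[Failure of mean-square hedging in a complete market]\label{thm:counter}
Let $d=2$, $T=1$, $r\in\mathbb N$ and $\eta>0$. There is a diagonal matrix function $\sigma\in C_b^\infty(\R^2\times[0,1])$, with $\sigma\ge I$ and $\|\sigma-I\|_{C^r}\le\eta$, such that the solution of
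\[
dX_t=\sigma(X_t,t)\,dB_t,\qquad X_0=0,
\]
has the following property. If $g(X^1_T)$ is an $L^2$ limit of signature portfolios, with any orders and partitions, then $g$ agrees Lebesgue-a.e.\ with an entire function. In particular, for every strike $K\in\R$,
\[
\inf_{\pi,\beta}\ \E\big|(X^1_T-K)^+-H^\pi(\beta)\big|^2>0 .
\]
\end{theorem}

This market satisfies Assumptions~1--3 of \citet{GWZ} and the hypotheses of Corollary~\ref{cor:complete}. The call can thus be hedged to any mean-square accuracy with a position limit, and not without one.

The idea is that a product of $n$ increments has exponentially larger variance in a region of higher volatility. The coefficient of such a product in a bounded sequence of portfolios must be very small in that region. To be small there and not elsewhere, it must have still higher degree in earlier increments. In our example the two assets take turns driving each other's volatility, so this argument repeats until it exhausts any finite degree.

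\section{Conclusion}\label{sec:concl}

The It\^o signature of prices and time is universal in probability for every continuous semimartingale. With a rarely used position limit, it gives nearly optimal $L^p$ hedges. Without the limit, mean-square universality holds for polynomial covariances with exponential moments and is unstable under smooth perturbations.

The positive results are qualitative, and bounds on the order and on the size of the coefficients would be useful for estimation. The counterexample uses two assets and time-dependent coefficients. We do not know whether one exists for a single asset with bounded, uniformly elliptic local volatility.

\appendix
\numberwithin{equation}{section}

\section{Comparison with Existing Approximation Results}\label{app:comp}

The table lists results for It\^o or non-geometric signatures. The column ``Gain'' records whether the approximant is the wealth of a self-financing strategy in $X$ and cash.

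\begin{center}\small
\begin{tabular}{llll}
\toprule
Reference & Approximant & Prices & Gain\\
\midrule
\citet{BHS} & polynomial in $S(X)$ & rough paths & no\\
\citet{CKP} & linear in $S(X,[X])$ & continuous semimartingales & no\\
\citet{GWZ}, Thm.~4 & linear in $S(g(X))$ & reducible diffusions & no\\
\citet{GWZ}, Thm.~5 & linear in $S(X)$ & constant diffusion & yes\\
\midrule
Theorem~\ref{thm:prob} (probability) & linear in $S(X)$ & continuous semimartingales & yes\\
Theorem~\ref{thm:hedge} ($L^p$) & same, with position limit & same, with $p$-th moments & yes\\
Theorem~\ref{thm:poly} ($L^p$) & linear in $S(X)$ & Assumption~\ref{ass:poly} & yes\\
\bottomrule
\end{tabular}
\end{center}

\section{Lemmas and Proofs}\label{app:proofs}

\subsection{Lemmas}

Fix a compact set $\K\subset C_0$ and $R>0$. A triple $(\pi,k,x)$ is \emph{admissible} if $x\in\K$, $Q^\pi(x)\le R$ and $0\le k\le n$. A function $u$ of admissible triples is \emph{attainable} if, for each $\eta>0$, there are $\beta$ and $\delta>0$ such that $|u-\langle\beta,S^\pi_k(x)\rangle|\le\eta$ on all admissible triples with $\|\pi\|\le\delta$. Attainable functions form a vector space. This space is closed under uniform limits and under adding a function that tends to zero uniformly as $\|\pi\|\to0$.

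For $h\in C^1([0,T];\R^d)$ put
\[
y_k(h)=\sum_{j<k}h(t_j)\cdot\Delta_jx,\qquad v_k(h)=\sum_{j<k}\big(h(t_j)\cdot\Delta_jx\big)^2 .
\]
Summation by parts gives, for $z\in C_0$ and vectors $g_0,\dots,g_{k-1}$,
\begin{equation}\label{eq:abel}
\Big|\sum_{j<k}g_j\cdot\Delta_jz\Big|\le\|z\|_\infty\Big(\max_{j<k}|g_j|+\sum_{0<j<k}|g_j-g_{j-1}|\Big).
\end{equation}
Thus $y_k(h)$ is bounded on admissible triples, and $0\le v_k(h)\le\|h\|_\infty^2R$.

\begin{lemma}[Stochastic exponentials are attainable]\label{lem:exp}
For $h\in C^1([0,T];\R^d)$ and $\varphi\in C[0,T]$, the function $\varphi(t_k)\exp(y_k(h)-v_k(h)/2)$ is attainable.
\end{lemma}

\begin{proof}
The exponential factor is bounded, and the functions $e^{\alpha t}$, $\alpha\in\R$, span a dense subspace of $C[0,T]$. So it suffices to treat $e^\Lambda$, where $\Lambda=\alpha t_k+y_k(h)-v_k(h)/2$.

Fix $\kappa\ge1$. For integers $r\ge0$ put $h_r=h((r/\kappa)\wedge T)$ and $w_r=(h_r,\alpha-\kappa)\in\R^{d+1}$. For $J\subset\{0,\dots,k-1\}$ let $r(j)=\#\{i\in J:i<j\}$. All sums and products over $j$ are restricted to $j<k$. Constants $C$ depend only on $\K,R,T,h,\alpha$, and constants $C_\kappa$ may also depend on $\kappa$.

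\medskip\noindent\textbf{Step 1: a generating polynomial.}
Define
\[
P(z)=\sum_J\ \prod_{j\in J}(z\kappa\Delta_jt)\prod_{j\notin J}\big(1+z\,w_{r(j)}\cdot\Delta_j\tilde x\big),\qquad z\in\mathbb C .
\]
A term of order $z^m$ is obtained by choosing $j_1<\dots<j_m$ and marking those that belong to $J$. A marked index contributes $\kappa\Delta_jt$. An unmarked one contributes $w_r\cdot\Delta_j\tilde x$, where $r$ is the number of earlier marks. Summing over the $2^m$ patterns of marks shows that the coefficient of $z^m$ is $\langle\beta^{(m)},S^\pi_k(x)\rangle$, with $\beta^{(m)}$ independent of the triple.

The complement of $J$ consists of at most $|J|+1$ runs of consecutive indices. On each run $r(j)$ is constant and the increments telescope, so
\[
\Big|\sum_{j\notin J}w_{r(j)}\cdot\Delta_j\tilde x\Big|\le C_\kappa(1+|J|).
\]
Also $\sum_j|\Delta_j\tilde x|^2\le R+T^2$, and $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ for complex $\zeta$. Hence, for $|z|=2$,
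\[
|P(z)|\le\sum_Je^{C_\kappa(1+|J|)}\prod_{j\in J}(2\kappa\Delta_jt)\le\exp\big(C_\kappa+2\kappa Te^{C_\kappa}\big).
\]
By Cauchy's estimate, $|\langle\beta^{(m)},S^\pi_k(x)\rangle|\le C_\kappa2^{-m}$ on all admissible triples. Therefore $P(1)$ is attainable.

\medskip\noindent\textbf{Step 2: fine partitions.}
Let $\kappa\|\pi\|\le1/2$. Make $J$ random by including each $j$ independently with probability $\kappa\Delta_jt$, and write $\mathbf E$ for the expectation over $J$. Then
\[
P(1)=\mathbf E\prod_{j\notin J}(1+\xi_j),\qquad
\xi_j=\frac{\alpha\Delta_jt+h_{r(j)}\cdot\Delta_jx}{1-\kappa\Delta_jt}.
\]
Put $\lambda_j=\alpha\Delta_jt+h_{r(j)}\cdot\Delta_jx-\frac12(h_{r(j)}\cdot\Delta_jx)^2$ and $\Lambda_J=\sum_{j<k}\lambda_j$. Since $r(j)$ is nondecreasing, the sequence $h_{r(j)}$ has variation at most $\int_0^T|h'|$. So \eqref{eq:abel} gives $|\Lambda_J|\le C$.

By equicontinuity of $\K$, $\omega=\max_j(|\Delta_jx|+\Delta_jt)$ tends to zero uniformly with the mesh. For small $\omega$, Taylor's formula gives
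\[
|\log(1+\xi_j)-\lambda_j|\le C_\kappa\omega(|\Delta_jx|^2+\Delta_jt),\qquad|\lambda_j|\le C\omega .
\]
Thus $|\sum_{j\notin J}\log(1+\xi_j)-\Lambda_J|\le C_\kappa\omega(1+|J|)$. As $\mathbf Ee^{s|J|}\le\exp(\kappa T(e^s-1))$ for $s\ge0$,
\[
|P(1)-\mathbf Ee^{\Lambda_J}|\le e^C\big(\mathbf Ee^{C_\kappa\omega(1+|J|)}-1\big)\longrightarrow0
\]
uniformly as $\|\pi\|\to0$.

\medskip\noindent\textbf{Step 3: large $\kappa$.}
The sequence $r(j)-\kappa t_j$ is a martingale with variance at most $\kappa T$. By Doob's inequality, $D=\max_j|h_{r(j)}-h(t_j)|$ satisfies $\mathbf ED\le2\|h'\|_\infty\sqrt{T/\kappa}$.

Let $\eta>0$. By compactness there is $\ell_\eta$ such that each $x\in\K$ is within $\eta$ of an $\ell_\eta$-Lipschitz path $x'\in C_0$. Apply \eqref{eq:abel} to $x-x'$ with $g_j=h_{r(j)}-h(t_j)$, and bound the other terms directly. This gives
\[
|\Lambda_J-\Lambda|\le C\eta+(T\ell_\eta+\|h\|_\infty R)D .
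\]
Hence $|\mathbf Ee^{\Lambda_J}-e^\Lambda|\le C\eta+C(1+\ell_\eta)\kappa^{-1/2}$. Choose $\eta$ small, then $\kappa$ large, and then the mesh small. By Steps 1 and 2, $e^\Lambda$ is attainable.
\end{proof}

\begin{lemma}[Runge approximation off thin sets]\label{lem:runge}
Let $a,\eta>0$ and $N\ge2$. There are pairwise disjoint open sets $G_1,\dots,G_N\subset\R$ and functions $u_1,\dots,u_N$ in $\mathcal E=\operatorname{span}\{e^{\lambda y-\lambda^2v/2}:\lambda\in\R\}$ such that
\[
|u_\nu(y,v)-e^y|\le\eta\qquad\text{for }|y|\le a,\ v\in[0,a]\setminus G_\nu .
\]
\end{lemma}

\begin{proof}
Choose $w>0$ with $e^a(1-e^{-w/2})\le\eta/2$, and put
\[
G_\nu=\bigcup_{j\in\mathbb Z}\Big(\big(j+\tfrac{\nu-1}N\big)w,\ \big(j+\tfrac\nu N\big)w\Big).
\]
Fix $\nu$. The set $V=[0,a]\setminus G_\nu$ is a finite union of disjoint closed intervals of length less than $w$. Let $\psi(v)=e^{v'/2}$, where $v'$ is the left endpoint of the interval containing $v$. Then $|\psi(v)e^{y-v/2}-e^y|\le\eta/2$ on $D=[-a,a]\times V$. On $V$, the function $\psi$ is a finite linear combination of indicators $\one_{\{v<c\}}$ with $c\notin V$. So it suffices to show that $\one_{\{v<c\}}e^{y-v/2}$ lies in the closure of $\mathcal E$ in $C(D)$.

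Let $m$ be a finite signed measure on $D$ that annihilates $\mathcal E$. By analytic continuation it annihilates $e^{\lambda y-\lambda^2v/2}$ for all $\lambda\in\mathbb C$. Therefore
\[
\Psi(\lambda):=\int_{\{v<c\}}e^{\lambda y+\lambda^2(c-v)/2}\,dm=-\int_{\{v>c\}}e^{\lambda y+\lambda^2(c-v)/2}\,dm .
\]
Let $\gamma=\operatorname{dist}(c,V)>0$. Use the first expression when $\operatorname{Re}(\lambda^2)\le0$ and the second otherwise. This gives
\[
|\Psi(\lambda)|\le\|m\|\exp\big(a|\lambda|-\tfrac\gamma2|\operatorname{Re}(\lambda^2)|\big),\qquad\lambda\in\mathbb C .
\]
The mean of $|\cos2\vartheta|$ over a period exceeds $1/2$. So the mean of $\log|\Psi|$ over the circle $|\lambda|=s$ is at most $\log\|m\|+as-\gamma s^2/4$, which tends to $-\infty$. For a nonzero entire function these means are finite and nondecreasing in $s$, by Jensen's formula. Hence $\Psi\equiv0$. Taking $\lambda=1$ shows that $m$ annihilates $\one_{\{v<c\}}e^{y-v/2}$. The Hahn--Banach theorem completes the proof.
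\end{proof}

We write ucp for convergence in probability, uniformly on $[0,T]$, and set $|U|_q=\sup_t\|U_t\|_q$. Under Assumption~\ref{ass:poly}, the Burkholder--Davis--Gundy, Minkowski and H\"older inequalities give, for $q\ge2$ and progressively measurable $U$,
\begin{equation}\label{eq:bdg}
\Big\|\int_s^tU_u\,d\tilde X^i_u\Big\|_q\le C_q(t-s)^{1/2}|U|_{2q}.
\end{equation}
The next lemma is standard. For Lipschitz diffusions, its second part is \citet[Theorem~2]{GWZ}.

\begin{lemma}[Discretization]\label{lem:disc}
Under Assumption~\ref{ass:semi}, $\max_k|S_k^{\Gamma,\pi}(X)-S^\Gamma_{t_k}(X)|\to0$ in probability as $\|\pi\|\to0$. If Assumption~\ref{ass:poly} also holds, then $|S^\Gamma(X)|_q<\infty$ and $S_n^{\Gamma,\pi}(X)\to S_T^\Gamma(X)$ in $L^q$ for all $q<\infty$.
\end{lemma}

\begin{proof}
Let $\bar S^{\Gamma,\pi}$ equal $S^{\Gamma,\pi}_k$ on $(t_k,t_{k+1}]$. Put $\hat S^{\emptyset,\pi}=1$ and $\hat S^{(\Gamma,i),\pi}=\int\bar S^{\Gamma,\pi}d\tilde X^i$. Then $\hat S^{\Gamma,\pi}_{t_k}=S^{\Gamma,\pi}_k$. If $\hat S^{\Gamma,\pi}\to S^\Gamma$ in ucp, then $\bar S^{\Gamma,\pi}\to S^\Gamma$ in ucp, because $S^\Gamma$ has continuous paths. Stochastic integration is continuous for ucp convergence of left-continuous integrands, so $\hat S^{(\Gamma,i),\pi}\to S^{(\Gamma,i)}$ in ucp. This proves the first claim by induction.

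Under Assumption~\ref{ass:poly}, \eqref{eq:bdg} shows inductively that $t\mapsto S^\Gamma_t$ is bounded and $\frac12$-H\"older in every $L^q$. The same induction then gives convergence in all the seminorms $|\cdot|_q$.
\end{proof}

The last lemma is a Gaussian inequality of Remez type.

\begin{lemma}[Propagation of smallness]\label{lem:remez}
Let $U$ be Gaussian with any mean and with variance $\delta\in(0,1]$. If $P$ is a real polynomial of degree at most $M$, where $M\ge32$, then
\[
\|P(U)\one_{\{|U|\le1\}}\|_2\le\exp(7M^{4/5}/\delta)\,\|P(U)\one_{\{|U|\ge4\}}\|_2 .
\]
\end{lemma}

\begin{proof}
By symmetry assume that the mean $u_0$ is nonnegative. Let $s=M^{2/5}\ge4$. The increasing affine map from $[4,4+s]$ onto $[-1,1]$ sends $[-1,1]$ into $\{1\le|z|\le1+10/s\}$. There the Legendre polynomial of degree $j$ is bounded in modulus by $(|z|+\sqrt{z^2-1})^j\le e^{5j/\sqrt s}$. Expand $P$ in the rescaled Legendre polynomials and use the Cauchy--Schwarz inequality with $\sum_{j\le M}(j+\frac12)=(M+1)^2/2$. This gives
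\[
\int_{-1}^1P^2\le(M+1)^2e^{10M/\sqrt s}\int_4^{4+s}P^2 .
\]
For $u\in[-1,1]$ and $u'\in[4,4+s]$, the density of $U$ at $u$ divided by its density at $u'$ equals
\[
\exp\Big(\frac{(u'-u)(u'+u-2u_0)}{2\delta}\Big)\le e^{2s^2/\delta}.
\]
So the claimed inequality holds with the constant $(M+1)\exp(5M/\sqrt s+s^2/\delta)\le\exp(7M^{4/5}/\delta)$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\textbf{Step 1: reduction to exponentials.}
For an integer $m\ge1$ let $s_i=iT/m$. For $0\le i<m$ let $\chi_i$ be the piecewise linear function equal to $1$ at $s_{i+1}$ and to $0$ at the other nodes, except that $\chi_0(0)=1$. Then
\begin{equation}\label{eq:unity}
\chi_i\ge0,\qquad\sum_i\chi_i=1,\qquad\chi_i(t)\ne0\ \Rightarrow\ s_i\le t\le s_i+2T/m .
\end{equation}
By uniform continuity, $\sum_i\chi_i(t)f(s_i,x)\to f(t,x)$ uniformly as $m\to\infty$.

Put $Y_h(x)=-\int_0^Th'(t)\cdot x_t\,dt$. The functions $e^{Y_h}$, with $h\in C^1$ vanishing on $[s_i,T]$, span an algebra on the compact set $\{x|_{[0,s_i]}:x\in\K\}$. This algebra contains the constants and separates points. The function $f(s_i,\cdot)$ is a continuous function of $x|_{[0,s_i]}$, because restriction is a quotient map on the compact set $\K$. By the Stone--Weierstrass theorem there are $\varphi_l\in C[0,T]$ and $h_l\in C^1$, $l\le l_0$, with $h_l(T)=0$ and
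\begin{equation}\label{eq:sw}
\Big|f(t,x)-\sum_{l\le l_0}\varphi_l(t)e^{Y_{h_l}(x)}\Big|\le\frac\eps4,
\qquad
\varphi_l(t)\ne0\ \Rightarrow\ h_l=0\text{ on }[t,T].
\end{equation}
Summation by parts gives $y_n(h_l)=-\sum_{j=1}^n(h_l(t_j)-h_l(t_{j-1}))\cdot x_{t_j}$, which tends to $Y_{h_l}(x)$ uniformly on $\K$ as $\|\pi\|\to0$. So for small mesh,
\begin{equation}\label{eq:sw2}
\Big|f(t_k,x)-\sum_{l\le l_0}\varphi_l(t_k)e^{y_n(h_l)}\Big|\le\frac\eps2 .
\end{equation}

\medskip\noindent\textbf{Step 2: cancelling the realized variance.}
Let $a$ bound all $|y_k(h_l)|$ and $v_k(h_l)$ on admissible triples. Apply Lemma~\ref{lem:runge} with $N\ge\max(2,l_0/\eps)$ and with $\eta$ such that $\eta\sum_l\|\varphi_l\|_\infty\le\eps/4$. Set
\[
f_\nu(\pi,k,x)=\sum_{l\le l_0}\varphi_l(t_k)\,u_\nu\big(y_k(h_l),v_k(h_l)\big).
\]
Since $\lambda y_k(h)=y_k(\lambda h)$ and $\lambda^2v_k(h)=v_k(\lambda h)$, each $f_\nu$ is attainable by Lemma~\ref{lem:exp}. Choose $\beta_\nu$ such that $|f_\nu-\langle\beta_\nu,S^\pi_k(x)\rangle|\le\eps/4$ for small mesh.

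Fix $\pi$ and $x$. If $\varphi_l(t_k)\ne0$, then \eqref{eq:sw} gives $y_k(h_l)=y_n(h_l)$ and $v_k(h_l)=v_n(h_l)$. Suppose that none of the $l_0$ numbers $v_n(h_l)$ lies in $G_\nu$. Then, for every $k$, $f_\nu$ is within $\eps/4$ of the sum in \eqref{eq:sw2}. Hence $\max_k|f(t_k,x)-\langle\beta_\nu,S^\pi_k(x)\rangle|\le\eps$. The sets $G_\nu$ are disjoint, so this applies to all but at most $l_0\le\eps N$ indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
The signature depends only on increments, so assume $X_0=0$. By Lemma~\ref{lem:disc}, part (i) follows once $U$ is shown to lie in the ucp closure of the processes $\langle\beta,S(X)\rangle$.

First let $U_t=f(t,X)$, with $f$ continuous and non-anticipative on $[0,T]\times C_0$. Given $\eta>0$, choose a compact $\K$ and $R$ such that $E=\{X\in\K,\ \tr[X]_T<R\}$ has probability at least $1-\eta$. Take $\beta_1,\dots,\beta_N$ from Theorem~\ref{thm:path} with tolerance $\eta$. Choose partitions with vanishing mesh along which, almost surely, $Q^\pi(X)\to\tr[X]_T$ and the convergence in Lemma~\ref{lem:disc} holds for the finitely many words involved. Let
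\[
E_\nu=\Big\{\sup_t|U_t-\langle\beta_\nu,S_t(X)\rangle|>\eta\Big\}.
\]
On $E_\nu$, the corresponding discrete error eventually exceeds $\eta$ as well. So Theorem~\ref{thm:path} gives $\sum_\nu\one_{E_\nu}\le\eta N$ a.s.\ on $E$. Taking expectations, $\Pp(E_\nu)\le2\eta$ for some $\nu$.

A general $U$ is the ucp limit of $\sum_i\chi_i(t)U_{s_i}$, by \eqref{eq:unity}. Each $U_{s_i}$ is a.s.\ a Borel function of $X|_{[0,s_i]}$, hence a limit in probability of continuous functions of $X|_{[0,s_i]}$. So $U$ is a ucp limit of processes of the form already treated. This proves (i).

For (ii), approximate $F$ in probability by $g(X)$ with $g$ continuous on $C_0$, and apply (i) to $U_t=g(X_{\cdot\wedge t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
For bounded predictable $V$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:gain}
\Big\|\int_0^TV\cdot dX\Big\|_p\le C_p\Big\|\Big(\int_0^T|V|^2\,d\tr[M]\Big)^{1/2}+\int_0^T|V|\,|dA|\Big\|_p\le C_p\big\|\Xi\sup_t|V_t|\big\|_p .
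\end{equation}
Choose $c$ and a strategy $U=\sum_j\xi_j\one_{(s_j,s_{j+1}]}$, as in the definition of $\mathcal G^p$, with
\begin{equation}\label{eq:near}
\Big\|F-c-\int_0^TU\cdot dX\Big\|_p<e_p(F)+\eps/2 .
\end{equation}
Each indicator is a pointwise limit of continuous $[0,1]$-valued functions vanishing on $[0,s_j]$. By \eqref{eq:gain} and dominated convergence, \eqref{eq:near} therefore also holds for some bounded, continuous, $(\F^X_t)$-adapted $U$. Fix this $U$ and a constant $L$ with $|U|\le L-1$.

Let $\eta\in(0,1)$. Apply Theorem~\ref{thm:prob}(i) to each component of $U$, and use the continuity of its paths. We obtain $\boldsymbol\beta$ and $\delta$ such that, for $\|\pi\|\le\delta$, the event
\[
E=\Big\{\max_k|\theta_k-U_{t_k}|\le\eta,\ \sup_{|t-s|\le\delta}|U_t-U_s|\le\eta\Big\}
\]
has probability at least $1-\eta$. On $E$ we have $\rho=n$. The process $V=\sum_{k<\rho}\theta_k\one_{(t_k,t_{k+1}]}-U\one_{(0,T]}$ is predictable. It is bounded by $2L$, and by $2\eta$ on $E$. By \eqref{eq:gain},
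\[
\Big\|\mathcal W^\pi(c,\boldsymbol\beta,L)-c-\int_0^TU\cdot dX\Big\|_p\le2C_p\Big(\eta\|\Xi\|_p+L\sup_{\Pp(E')\le\eta}\|\Xi\one_{E'}\|_p\Big).
\]
The right side tends to zero with $\eta$, since $L$ is fixed and $\Xi\in L^p$. Choose $\eta<\eps$ so that it is below $\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Linear growth gives Assumption~\ref{ass:int} for every $p$. The solution is strong and $dB=\sigma^{-1}(dX-\mu\,dt)$, so $(\F^X_t)$ is the completed filtration of $B$. Let $p'$ be the conjugate exponent and let $Z\in L^{p'}(\F^X_T)$ annihilate $\mathcal G^p$. By Hahn--Banach it suffices to show that $Z=0$.

We have $\E Z=0$, so martingale representation gives $Z_t:=\E[Z\mid\F^X_t]=\int_0^tz\cdot dB$. For $s<t$,
\[
\E[Z_tX_t-Z_sX_s\mid\F^X_s]=\E[Z(X_t-X_s)\mid\F^X_s]=0 .
\]
Thus $Z_tX_t$ is a martingale, and its drift $Z_t\mu+\sigma z_t$ vanishes. Consequently $dZ_t=-Z_t\,(\sigma^{-1}\mu)\cdot dB_t$ with $Z_0=0$. The only solution of this linear equation is zero.
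\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\mathcal U$ be the space of progressively measurable processes that, for every $q\ge2$, can be approximated in $|\cdot|_q$ by processes $\langle\beta,S(X)\rangle$. By \eqref{eq:bdg}, $\mathcal U$ is stable under $U\mapsto\int U\,d\tilde X^i$. The identity
\[
tS^{(\Gamma,i)}_t=\int_0^tS^{(\Gamma,i)}_s\,ds+\int_0^tsS^\Gamma_s\,d\tilde X^i_s
\]
shows by induction that $tS^\Gamma_t$ is a linear functional of $S_t$. By Weierstrass's theorem, $\mathcal U$ is therefore stable under multiplication by continuous functions of $t$.

Fix $r$ and let $Y=(Y^0,\dots,Y^r)$, where $Y^0=X$ and $Y^j_t=\int_0^tY^{j-1}_s\,ds$. We show by induction on $m$ that polynomials in $Y$ of degree at most $m$ belong to $\mathcal U$. This is clear for $m=0$. Let $U$ be the vector of all monomials in $Y$ of degree at most $m$. The operator
\[
\tfrac12\sum_{i,l}\Sigma_{il}(y^0,t)\,\partial_{y^0_i}\partial_{y^0_l}+\sum_{j=1}^ry^{j-1}\cdot\nabla_{y^j}
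\]
does not raise the degree. So It\^o's formula reads $U_t=R_t+\int_0^tD(s)U_s\,ds$, where $D$ is a continuous deterministic matrix function. Each component of $R$ is a constant plus integrals against $dX$ of polynomials in $Y$ of degree at most $m-1$, and so lies in $\mathcal U$. The Picard iterates of this linear equation, started from $R$, lie in $\mathcal U$. Since $|U|_q<\infty$, they converge to $U$ in every $|\cdot|_q$. This completes the induction.

Let $Z\in L^{p'}(\F^X_T)$ annihilate all $S_T^\Gamma(X)$. Then it annihilates all polynomials in $Y_T$. Since $|Y_T|\le C\sup_t|X_t|$, the function $\zeta\mapsto\E[Ze^{\zeta\cdot Y_T}]$ is holomorphic on a tube $\{|\operatorname{Re}\zeta|<c'\}$. All its derivatives vanish at $0$, so it vanishes identically. Fourier uniqueness gives $\E[Z\mid Y_T]=0$. The variables $Y^j_T=\int_0^T(T-s)^{j-1}X_s\,ds/(j-1)!$, $j\ge1$, generate $\F_T^X$. Letting $r\to\infty$ gives $Z=0$. Thus the span of the $S^\Gamma_T(X)$ is dense in $L^p(\F^X_T)$, and Lemma~\ref{lem:disc} finishes the proof.
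\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In this proof $\|\cdot\|$ is the $L^2$ norm, $k$ indexes time scales, and $n$ is a degree.

\medskip\noindent\textbf{Step 1: the market.}
Let $\tau_0=1$ and $\tau_k=2\cdot4^{-k}$ for $k\ge1$. For $k\ge0$ put
\[
I_k=(\tau_{k+1},\tau_k],\qquad J_k=(\tfrac344^{-k},4^{-k}]\subset I_k,\qquad\delta_k=|J_k|=4^{-k-1}.
\]
Let $i_k=1$ for even $k$ and $i_k=2$ for odd $k$. On $I_k$ we call asset $i_k$ \emph{active} and asset $i_{k+1}$ \emph{passive}. Choose smooth functions $\varphi,\chi:\R\to[0,1]$ as follows. The function $\varphi$ has compact support in $(\frac12,2)$ and equals $1$ on $[\frac34,1]$. The function $\chi$ equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. For $\eps_0\in(0,1]$ let $\eps_k=\eps_0e^{-k^2}$. Define the diagonal matrix $\sigma$ by $\sigma(x,0)=I$ and, for $t\in I_k$,
\[
\sigma_{i_ki_k}(x,t)=\big(1+\eps_k\varphi(4^kt)\chi(x^{i_{k+1}})\big)^{1/2},\qquad\sigma_{i_{k+1}i_{k+1}}(x,t)=1 .
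\]
On $I_k$ the derivatives of $\sigma-I$ of order $j\ge0$ are bounded by $C_j\eps_04^{jk}e^{-k^2}$. Hence $\sigma\in C_b^\infty$, and $\|\sigma-I\|_{C^r}\le\eta$ for small $\eps_0$.

Define the low-volatility events
\[
\Omega_k=\big\{|B^{i_{l+1}}_t|\le1\text{ for all }t\in I_l\text{ and all }l\ge k\big\}.
\]
On $\Omega_k$ we have $\sigma(B_t,t)=I$ for $t\le\tau_k$. By pathwise uniqueness up to the first time at which $\sigma(B_t,t)\ne I$,
\begin{equation}\label{eq:XB}
X=B\text{ on }[0,\tau_k],\quad\text{a.s.\ on }\Omega_k .
\end{equation}
The event $\Omega_k$ depends only on $B|_{[0,\tau_{k+1}]}$ and on the passive coordinate during $I_k$. Also $\Pp(\Omega_0)\ge\Pp(\sup_{t\le1}|B_t|\le1)>0$.

\medskip\noindent\textbf{Step 2: the estimate to be proved.}
Fix $m$. Let $\mathcal P_k$ be the set of polynomials of degree at most $m$ in the increments $\Delta_jx^i$ over some partition of $[0,\tau_k]$, having degree at most one in each increment. This class is stable under refinement of the partition. So we may assume that the partition contains $\tau_{k+1}$ and the endpoints of $J_k$. For $P\in\mathcal P_k$, let $P^{>n}$ be the sum of the terms with more than $n$ factors that are active increments inside $J_k$. Further refinement does not change $P^{>n}$.

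Put $n_k=n_0^{(9/8)^k}$. Since $(9/8)^k$ grows faster than $k^2$, we can choose $n_0\ge32$, independently of $m$, so that for all $k\ge0$,
\begin{equation}\label{eq:nk}
n_k^{1/8}\ge\frac{2\eps_k}{\eps_{k+1}},\qquad n_k^{1/10}\ge\frac{128}{\eps_k\delta_{k+1}} .
\end{equation}
We claim that, for every $k\ge0$,
\begin{equation}\label{eq:claim}
\|P^{>n}(B)\one_{\Omega_k}\|\le e^{-\eps_kn/8}\,\|P(X)\|\qquad\text{for all }P\in\mathcal P_k\text{ and all integers }n\ge n_k .
\end{equation}
If $n_k\ge m$, the left side is zero. We proceed by downward induction. Assume \eqref{eq:claim} at level $k+1$, and fix $n\ge n_k$. Write $i=i_{k+1}$ for the asset that is active on $I_{k+1}$ and passive on $I_k$, and put $U=B^i_{\tau_{k+1}}$.

\medskip\noindent\textbf{Step 3: a coefficient that is small at high volatility is small at low volatility.}
For $G\in\mathcal P_{k+1}$ define $N\ge0$ by
\[
N^2=\E\Big[G(X)^2\,(1+\eps_k)^{n\one\{|X^i_{\tau_{k+1}}|\ge4\}}\Big].
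\]
Put $E_{\rm in}=\Omega_{k+1}\cap\{|U|\le1\}$ and $E_{\rm out}=\Omega_{k+1}\cap\{|U|\ge4\}$. We show that
\begin{equation}\label{eq:coef}
\|G(B)\one_{E_{\rm in}}\|\le e^{-\eps_kn/8}N .
\end{equation}
Let $\gamma=e^{-\eps_kn/4}N$. By \eqref{eq:XB} and $\log(1+\eps_k)\ge\eps_k/2$, we have $\|G(B)\one_{E_{\rm out}}\|\le\gamma$. Let $M=\lceil n^{9/8}\rceil\ge n_{k+1}$. The induction hypothesis and the first inequality in \eqref{eq:nk} give
\[
\|G^{>M}(B)\one_{\Omega_{k+1}}\|\le e^{-\eps_{k+1}M/8}N\le\gamma .
\]
So $G_0=G-G^{>M}$ satisfies $\|G_0(B)\one_{E_{\rm out}}\|\le2\gamma$.

Condition on the other coordinate of $B$, on the increments of $B^i$ outside $J_{k+1}$, and on the Brownian bridge of $B^i$ over $J_{k+1}$. This determines $\Omega_{k+1}$ and leaves only the total increment of $B^i$ over $J_{k+1}$ random. Conditionally, $U$ is Gaussian with variance $\delta_{k+1}$, and $G_0(B)$ is a polynomial in $U$ of degree at most $M$. Lemma~\ref{lem:remez} yields $\|G_0(B)\one_{E_{\rm in}}\|\le2C_*\gamma$, where $C_*=\exp(7M^{4/5}/\delta_{k+1})$. Hence $\|G(B)\one_{E_{\rm in}}\|\le3C_*\gamma$. Finally, $M^{4/5}\le2n^{9/10}$, so the second inequality in \eqref{eq:nk} gives
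\[
\log(3C_*)\le16n^{9/10}/\delta_{k+1}\le\eps_kn/8 .
\]
This proves \eqref{eq:coef}.

\medskip\noindent\textbf{Step 4: closing the induction.}
Write $P\in\mathcal P_k$ as
\[
P=\sum_\alpha G_\alpha\prod_{j\in\alpha}\Delta_jx^{i_k}.
\]
Here $\alpha$ runs over sets of grid intervals in $I_k$, and $G_\alpha$ depends on the increments before $\tau_{k+1}$ and on the passive increments in $I_k$. Let $n(\alpha)$ be the number of intervals of $\alpha$ inside $J_k$.

The process $Y=(B^i_t-B^i_{\tau_{k+1}})_{t\in I_k}$ is independent of $B|_{[0,\tau_{k+1}]}$, and it is also the increment process of $X^i$ on $I_k$. Given $Y$ and $B|_{[0,\tau_{k+1}]}$, the active increments of $X$ in $I_k$ are independent centered Gaussians with variances
\[
s_j=\int_{t_j}^{t_{j+1}}\big(1+\eps_k\varphi(4^kt)\chi(X^i_t)\big)\,dt\ge\Delta_jt .
\]
The same holds for the active increments of $B$, with variances $\Delta_jt$. Distinct products are therefore conditionally orthogonal, and
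\begin{equation}\label{eq:orth}
\begin{aligned}
\|P(X)\|^2&=\sum_\alpha\E\Big[G_\alpha(X)^2\prod_{j\in\alpha}s_j\Big],\\
\|P^{>n}(B)\one_{\Omega_k}\|^2&=\sum_{n(\alpha)>n}\E\big[G_\alpha(B)^2\one_{\Omega_k}\big]\prod_{j\in\alpha}\Delta_jt .
\end{aligned}
\end{equation}

Let $n(\alpha)>n$. We have $\Omega_k\subset E_{\rm in}\cap\{\sup|Y|\le2\}$. If $\sup|Y|\le2$ and $|X^i_{\tau_{k+1}}|\ge4$, then $|X^i|\ge2$ throughout $I_k$, so $s_j=(1+\eps_k)\Delta_jt$ for intervals in $J_k$. Thus, on $\{\sup|Y|\le2\}$,
\[
\prod_{j\in\alpha}s_j\ge(1+\eps_k)^{n\one\{|X^i_{\tau_{k+1}}|\ge4\}}\prod_{j\in\alpha}\Delta_jt .
\]
For each fixed value of $Y$, the polynomial $G_\alpha$ belongs to $\mathcal P_{k+1}$. Apply \eqref{eq:coef} to it, square, and integrate over $\{\sup|Y|\le2\}$. This gives
\[
\E\big[G_\alpha(B)^2\one_{\Omega_k}\big]\prod_{j\in\alpha}\Delta_jt\le e^{-\eps_kn/4}\,\E\Big[G_\alpha(X)^2\prod_{j\in\alpha}s_j\Big].
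\]
Summing over $\alpha$ in \eqref{eq:orth} proves \eqref{eq:claim} at level $k$.

\medskip\noindent\textbf{Step 5: limits of portfolios.}
Let $\mathcal N$ be generated by $B^2$ and $B^1|_{[0,3/4]}$, so that $\Omega_0\in\mathcal N$. Expand square-integrable variables in Wiener chaos with respect to the increments of $B^1$ on $J_0=(\frac34,1]$, with $\mathcal N$-measurable kernels. Let $\Pi_n$ be the orthogonal projection onto the orders greater than $n$. A product of $j$ increments over disjoint intervals lies in the $j$-th chaos. So \eqref{eq:XB} gives $\Pi_n(P(X)\one_{\Omega_0})=P^{>n}(B)\one_{\Omega_0}$ for $P\in\mathcal P_0$.

Every signature portfolio belongs to $\mathcal P_0$ for some $m$, and the constants in \eqref{eq:claim} do not depend on $m$. Hence every $L^2$ limit $F$ of signature portfolios satisfies
\begin{equation}\label{eq:decay}
\|\Pi_n(F\one_{\Omega_0})\|\le e^{-\eps_0n/8}\|F\|,\qquad n\ge n_0 .
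\end{equation}

Let $F=g(X^1_1)$. On $\Omega_0$ we have $F=g(B^1_{3/4}+\zeta/2)$, where $\zeta=2(B^1_1-B^1_{3/4})$ is standard Gaussian and independent of $\mathcal N$. Almost surely on $\Omega_0$, the function $z\mapsto g(B^1_{3/4}+z/2)$ is square integrable for the standard Gaussian measure. Let $c_j$ be its coefficients in the orthonormal Hermite basis. Then \eqref{eq:decay} says that
\[
\sum_{j>n}\E[c_j^2\one_{\Omega_0}]\le e^{-\eps_0n/4}\|F\|^2,\qquad n\ge n_0 .
\]
Therefore $\sum_je^{\eps_0j/8}c_j^2<\infty$ a.s.\ on $\Omega_0$, an event of positive probability. So for some $y\in\R$, the function $g(y+\cdot/2)$ is the image of a square-integrable function under the Ornstein--Uhlenbeck semigroup at time $\eps_0/16$. By Mehler's formula, it agrees a.e.\ with an entire function. The function $(x-K)^+$ does not, which proves the last assertion.
\end{proof}

\end{document}
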